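\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{{\it Proof:\quad}}{\hfill $\blacksquare$\par}

\journal{arXiv.org}
\begin{document}

\begin{frontmatter}

\title{A Direct Proof of the Adjustable Regret Solution for One-way Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One-way trading under the adjustable regret criterion has a closed-form solution, found by Lan (2021) through a backward induction with nested case distinctions.
A short proof without this induction is given here.
The upper bound on the regret is one application of the inequality of arithmetic and geometric means, and the lower bound is one summation by parts along a geometric price path.
The optimal policy is then read off from the sign of a slope.
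The result is obtained in full, for every horizon, every conservatism parameter $\beta\ge 0$, and every trading history.
\end{abstract}

\end{frontmatter}

\section{Introduction.}

One-way trading is a basic model of robust sequential decisions, in which a divisible stock must be sold before a deadline while only the range of future prices is known.
Selling early forgoes a possible rise, and selling late risks a fall.
How these two dangers are balanced depends on the decision criterion.

Closed-form solutions are known for several criteria.
\cite{el2001optimal} find the optimal competitive ratio, and \cite{wang2016competitive} find the minimax absolute regret.
\cite{lan2021} unifies the two by adjustable regret minimization (ARM), which compares the revenue with $\beta$ times the best revenue in hindsight.
The main analytic result of that paper, its Theorem 6, gives the regret guarantee and an optimal sale after any history, for any $\beta\ge 0$.
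Its proof solves the max-min problem of each period by backward induction.
The price range is split into two branches and each branch into two cases, an auxiliary function is maximized by calculus, and the cases are merged by comparing the formulas for consecutive horizons.

None of these steps is needed if a strategy for each side is written down for the whole remaining horizon at once.
The tools for doing so come from competitive analysis.
The threat-based principle, which sells just enough to be safe against a permanent fall in price, is due to \cite{el2001optimal}, as is the use of arithmetic and geometric means to analyze it.
The adversary who raises the price until the trader is no longer ahead of a reference policy also goes back to that work, and the summation by parts used here follows the proof of Theorem 6 in \cite{lin2019competitive}.
The final slope comparison is the one made by \cite{lan2021}.
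There is also a probabilistic relative: the quantity $n(1-v^{1/n})$, which appears below as a stock requirement, governs the sharp maximal inequality for bounded martingales of \cite{hill1983stop}.
No result of these papers is assumed.

This paper adds two observations that make those tools settle the ARM problem for all $\beta$ and all histories together.
(i) If the claimed value of the game is used as a fictitious initial record price, then the revenue of a threat-based rule telescopes, and its feasibility is exactly the inequality of arithmetic and geometric means.
(ii) On a suitable geometric price path, the reference policy is just selling at a constant rate, and it cannot be beaten.

Section \ref{sec:form} sets up the problem and normalizes it.
Section \ref{sec:prop} proves the two bounds, and Section \ref{sec:1-way} deduces the theorem with its corollaries.
Section \ref{sec:conclusion} concludes.

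\section{Formulations.}\label{sec:form}

The notation follows \cite{lan2021}.
One unit is sold over periods $t=1,\cdots,T$.
In period $t$ the trader sees a price $p_t\in[m,M]$, where $m<M$, and then sells an amount $x_t$.
The history $h_t$ lists the prices and sales before period $t$, and determines
\[
q_t=1-\sum_{s<t}x_s,\quad r_t=\sum_{s<t}p_sx_s,\quad R_t=r_t+mq_t,\quad
\hat p_t=\max(m,p_1,\cdots,p_{t-1}).
\]
The feasible sales are $X_t(h_t)=[0,q_t]$ for $t<T$, and $X_T(h_T)=\{q_T\}$.
For $\beta\ge 0$, the regret guarantees are defined by $D_T(h_{T+1};\beta)=\beta\hat p_{T+1}-r_{T+1}$ and
\begin{equation}\label{eq:game}
D_{t-1}(h_t;\beta)=\max_{p_t\in[m,M]}\;\min_{x_t\in X_t(h_t)}D_t(h_{t+1};\beta).
\end{equation}
The extrema may be read as suprema and infima, and the proof will show that they are attained.

For $\beta>0$ the parameters can be scaled away.
Fix $h_t$, let $n=T-t+1$ be the number of periods left, and for $k=1,\cdots,n$ put
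\[
a=\frac{\hat p_t-m}{M-m},\quad u_k=\frac{p_{t+k-1}-m}{M-m},\quad
q=\frac{q_t}{\beta},\quad y_k=\frac{x_{t+k-1}}{\beta}.
\]
The final regret then equals $\beta m-R_t+\beta(M-m)L$, where
\[
L=\max(a,u_1,\cdots,u_n)-\sum_{k=1}^n u_ky_k .
\]
This gives the {\em normalized game}: in round $k$ an adversary picks $u_k\in[0,1]$ and the trader answers with $y_k\ge 0$, subject to $\sum_k y_k=q$, and the trader loses $L$.
Write $V_n(a,q)=\sup_{u_1}\inf_{y_1}\cdots\sup_{u_n}\inf_{y_n}L$ for its value, so that
\begin{equation}\label{eq:scale}
D_{t-1}(h_t;\beta)=\beta m-R_t+\beta(M-m)V_n(a,q).
\end{equation}

\section{Theoretical Analysis.}\label{sec:prop}

Fix $n\ge 1$, $a\in[0,1]$ and $q\ge 0$, and with $y_+=\max(y,0)$ let
\[
v=\max\left(a,\,(1-q/n)_+^n\right).
\]
The two lemmas of this section together show that $V_n(a,q)=v$.

\subsection{Upper Bound.}

The trader treats $v$ as the record price so far, and sells at each new record just enough to earn the amount by which the record rose.

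\begin{lem}\label{lem:upper}
The trader can guarantee $L\le v$.
\end{lem}
\begin{proof}
Let $b_0=v$ and $b_k=\max(b_{k-1},u_k)$.
In round $k$ sell $y_k=1-\lambda_k$, where $\lambda_k=b_{k-1}/b_k$ with $0/0=1$.
Since $b_n\prod_k\lambda_k=v$ and $b_n\le 1$, the product of the $\lambda_k$ is at least $v$.
By the inequality of arithmetic and geometric means,
\[
\sum_{k=1}^n y_k=n-\sum_{k=1}^n\lambda_k\le n\left(1-v^{1/n}\right)\le q .
\]
So the stock suffices, and any leftover is added to the last sale, which cannot increase $L$.
The sale $1-\lambda_k$ is positive only if $u_k=b_k$, so it earns $b_k-b_{k-1}$.
The total revenue is therefore at least $b_n-v$, while $\max(a,u_1,\cdots,u_n)\le b_n$.
Hence $L\le v$.
\end{proof}

\subsection{Lower Bound.}

The adversary raises the price geometrically as long as the trader is ahead of the constant selling rate $q/n$, and then drops it to zero.

\begin{lem}\label{lem:lower}
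The adversary can force $L\ge v$.
\end{lem}
\begin{proof}
Zero prices give $L=a$, so it remains to force $L\ge\rho^n$ when $\rho=1-q/n>0$.
Let $w_i=\rho^{n-i}$ for $i=0,\cdots,n$.
These numbers are nondecreasing, lie in $[0,1]$, and satisfy $w_i\,q/n=w_i-w_{i-1}$.
Let $e_i=y_1+\cdots+y_i-iq/n$ be the trader's lead, so that $e_0=e_n=0$.
Quote $u_i=w_i$ up to and including the first round $k\ge 1$ with $e_k\le 0$, and quote zero afterwards.
As $y_i=q/n+e_i-e_{i-1}$, summation by parts gives the revenue
\[
\sum_{i=1}^k w_iy_i=(w_k-w_0)+w_ke_k-\sum_{i=1}^{k-1}(w_{i+1}-w_i)e_i\le w_k-w_0,
\]
because $e_k\le 0$ and $e_i>0$ for $1\le i<k$.
The price $w_k$ has been quoted, so $L\ge w_0=\rho^n$.
\end{proof}

\section{One-way Trading.}\label{sec:1-way}

\subsection{Analytic Solution.}

For $\beta>0$, $j\ge 1$, $y\ge 0$ and $p\in[m,M]$, define
\[
P_j(y)=m+(M-m)\left(1-\frac{y}{\beta j}\right)_+^j,\quad
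P_j^-(p)=\beta j\left(1-\Big(\frac{p-m}{M-m}\Big)^{1/j}\right),
\]
so that $P_j^-$ is the inverse of $P_j$ on $[0,\beta j]$.
At $\beta=0$, both $P_j^-$ and the first term on the right of \eqref{eq:value} take their limiting value $0$.

\begin{thm}[\citealt{lan2021}, Theorem 6]\label{thm:main}
For every $\beta\ge 0$, every $t=1,\cdots,T$ and every feasible history $h_t$,
\begin{equation}\label{eq:value}
D_{t-1}(h_t;\beta)=\beta\max\left(\hat p_t,P_{1+T-t}(q_t)\right)-R_t .
\end{equation}
Moreover, for every price $p_t$ the minimum in \eqref{eq:game} is attained by the sale $\pi_t^*(h_t,p_t)=q_t-q^*_{t+1}$, where $q^*_{T+1}=0$ and
\begin{equation}\label{eq:policy}
q^*_{t+1}=\min\left(q_t,P^-_{T-t}(\hat p_{t+1})\right),\quad t<T .
\end{equation}
Thus $\pi^*$ is an optimal policy from every history.
\end{thm}
\begin{proof}
Let $\beta>0$.
Substituting $V_n(a,q)=v$ from Lemmas \ref{lem:upper} and \ref{lem:lower} into \eqref{eq:scale} gives \eqref{eq:value}, and the adversary's first quote attains the maximum in \eqref{eq:game}.

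The last sale is forced, so consider the sale in a period $t<T$.
Now put $n=T-t$ and $z=q_{t+1}/\beta\in[0,q_t/\beta]$, and let $u\le a$ be the normalized values of $p_t\le\hat p_{t+1}$.
Since $R_{t+1}=r_t+p_tq_t-(p_t-m)q_{t+1}$, formula \eqref{eq:value} for period $t+1$ shows that minimizing $D_t(h_{t+1};\beta)$ amounts to minimizing
\[
\phi(z)=\max\left(a,(1-z/n)_+^n\right)+uz .
\]
The two terms of the maximum meet at $z_0=n(1-a^{1/n})=P_n^-(\hat p_{t+1})/\beta$.
To the right of $z_0$ the slope of $\phi$ is $u\ge 0$.
To the left it is $u-(1-z/n)^{n-1}\le u-a\le 0$.
So $\min(q_t/\beta,z_0)$ is a minimizer, which is \eqref{eq:policy}.

If $\beta=0$, the regret $-r_{T+1}$ is at most $-R_t$, with equality when all remaining prices are $m$, which gives \eqref{eq:value}.
Then $D_t(h_{t+1};0)=-R_t-(p_t-m)x_t$ is minimized by $x_t=q_t$, as \eqref{eq:policy} prescribes.
\end{proof}

The proof also explains the policy.
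The stock $z_0$ is the least for which $V_n(a,z)=a$, that is, the least that protects the trader against all future records.
The policy $\pi^*$ holds on to its stock up to this level and sells the excess.
The level is proportional to $\beta$, so a larger $\beta$ never sells more at the same history and price.

\subsection{Competitive Ratio.}

The two earlier solutions are recovered as in \cite{lan2021}.
Let $D(\beta)=D_0(h_1;\beta)$.

\begin{cor}\label{cor:regret}
For $\beta>0$, the best regret guarantee is
\[
D(\beta)=\beta(M-m)\left(1-\frac{1}{\beta T}\right)_+^T-(1-\beta)m,
\]
and $D(0)=-m$.
\end{cor}
\begin{proof}
Put $q_1=1$ and $\hat p_1=R_1=m$ in \eqref{eq:value}.
\end{proof}

At $\beta=1$ this is the minimax regret $(M-m)(1-1/T)^T$ of \cite{wang2016competitive}.

\begin{cor}
If $m>0$, the largest fraction of the highest price that a policy can earn on every price path is the unique root of $D(\beta)=0$.
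\end{cor}
\begin{proof}
A policy always earns the fraction $\beta$ exactly when its regret is never positive, and such a policy exists exactly when $D(\beta)\le 0$.
By Corollary \ref{cor:regret}, $D$ is continuous and strictly increasing, with $D(0)<0\le D(1)$.
\end{proof}

The reciprocal of this root is the competitive ratio of \cite{el2001optimal}.

\section{Conclusion.}\label{sec:conclusion}

The ARM solution of one-way trading follows from one explicit strategy for each side, without solving a max-min problem period by period.
The two strategies also account for the form of the answer.
Following a rise of the record from $v$ to $1$ in $n$ steps takes the most stock when the steps have equal ratios.
That stock is $n(1-v^{1/n})$, and setting it equal to $q$ gives $v=(1-q/n)^n$.
Whether equally short arguments exist for variants with transaction costs or a limited number of trades is left for future research.

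\end{document}
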